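# Stagnation levels and numerical ranks for large-scale T-Sylvester equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection methods for the T-Sylvester equation $AX+X^TB=C_1C_2^T$ often stagnate when $M=AB^{-T}$ has eigenvalues on both sides of the unit circle. We determine how much of this stagnation is unavoidable. Let $C_1,C_2$ be independent Gaussian matrices with a fixed number of columns, let the size $n$ tend to infinity, and let the eigenvalues of $M$ be sampled from a distribution $\mu$ with bounded density and compact support away from zero. If the eigenvector matrix has condition number $\kappa$, then every approximation from rational Krylov spaces of order $o(n/(\log n\,\log 2\kappa))$ has relative residual at least $h(\mu)-o(1)$ in the nuclear norm. Here $h(\mu)$ is a weighted Hellinger affinity between $\mu$ and its image under $z\mapsto1/z$. For normal $M$, this constant is attained and the bound extends to all matrices of rank $o(n/\log n)$. The least rank needed for a relative residual $\varepsilon$ is $(\tau(\mu)+o(1))n$, where $\tau(\mu)$ is the mass common to the two measures, provided that $\log n\ll\log(1/\varepsilon)$ and $\log(\kappa/\varepsilon)\ll n$. These statements hold with probability tending to one. We also show that a test problem on which the extended Krylov method was reported to converge almost surely has no solution.

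**Key words.** matrix equations, Sylvester equation for congruence, rational Krylov subspace, lower bounds, numerical rank, Hellinger affinity

**AMS subject classification.** 65F10, 65F45, 15A24, 60B20

## 1 Introduction

We study low-rank approximate solutions of the real *T-Sylvester equation*

$$AX+X^TB=C,\qquad C=C_1C_2^T, \tag{1.1}$$

with nonsingular $A,B\in\mathbb R^{n\times n}$ and $C_1,C_2\in\mathbb R^{n\times r}$. The equation arises in the perturbation theory of palindromic eigenvalue problems [7]. For large $n$, Dopico, González, Kressner and Simoncini [10] proposed a block Krylov method (BK), its transposed version (BK-TR) and an extended Krylov method (EK). They suggested rational Krylov and ADI methods as further options, and an interpolatory method with adaptive poles has since been given by Zulfiqar [18].

The experiments in [10] use Gaussian $C_1,C_2$. They show fast convergence of a suitable method when the eigenvalues of $M=AB^{-T}$ lie well on one side of the unit circle. Otherwise the outcome varies. EK is reported to succeed in Tests 7.3, 7.6 and 7.10, whereas in Test 7.8 all methods stagnate until the search space has full dimension. This leaves open which spectra force stagnation, and how much better poles or better projections could achieve.

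Most existing theory concerns the standard Sylvester equation with separated spectra. It gives upper bounds on singular values [5, 14] and on rational Galerkin residuals [3]. Nonnormality can make the singular values decay faster than such bounds predict [2], and the conditioning of the solution is studied in [11]. The closest work we know is that of Beckermann and Gryson [4], who relate ADI convergence to limiting eigenvalue distributions. They obtain exponential rates for degrees proportional to $n$, a scale that does not resolve residuals of order one. Worst-case lower bounds for ordinary linear systems are proved in [9].

Here we show that two classical measures of overlap, between the eigenvalue distribution $\mu$ and its reciprocal image, govern (1.1). For Gaussian $C_1,C_2$, fixed $r$, and spectra sampled as in Definition 2.2, the following hold with probability tending to one.

1. A weighted Hellinger affinity $h(\mu)$ bounds from below the relative nuclear norm residual of all rational Krylov approximations of order $m$, up to $o(1)$, provided that $m\log n\log(2\kappa)=o(n)$. Here $\kappa$ is the eigenvector condition number. Poles and coefficients may depend on all the data. For BK, BK-TR and EK, the relative Frobenius residual stays above $h(\mu)/\sqrt2-o(1)$ in this range (Section 3).
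2. For normal $M$, the best relative nuclear norm residual among *all* matrices of rank at most $k$ tends to $h(\mu)$, whenever $k\to\infty$ and $k=o(n/\log n)$ (Section 4).
3. The total variation overlap $\tau(\mu)$ is the limiting fraction of full rank needed for a relative residual $\varepsilon$, if $\log n\ll\log(1/\varepsilon)$ and $\log(\kappa/\varepsilon)\ll n$. The lower bound needs no assumption on the eigenvectors (Section 5).

The first result also covers certain deterministic spectra. Section 6 applies it to a diffusion problem and to the construction in Test 7.10 of [10], which turns out to be singular.

**Notation.** We write $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|$ for the Euclidean or spectral norm. We set $\mathcal K_m(M,G)=\operatorname{range}[G,MG,\dots,M^{m-1}G]$ and $1/S=\{1/z:z\in S\}$. Limits refer to $n\to\infty$ with $r$ fixed, and "whp" means with probability tending to one.

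## 2 Preliminaries and two measures of spectral overlap

Throughout, $G=[C_1,C_2]=[g_1,\dots,g_{2r}]$ has independent standard normal entries and is independent of $A,B$. Thus, in probability,

$$\|C\|_*=(1+o(1))\,rn,\qquad \|C\|_F=(1+o(1))\sqrt r\,n. \tag{2.1}$$

We assume that $M=AB^{-T}$ has an eigenvector matrix $V$, and put $\kappa=\|V\|\|V^{-1}\|$. The eigenvalues $\lambda_i$ have empirical distribution $\mu_n=\frac1n\sum_i\delta_{\lambda_i}$. If $A,B$ are random, hypotheses about limits are meant in probability.

With $Z=B^TX$, the residual of (1.1) is

$$R=R(X)=MZ+Z^T-GEG^T,\qquad E=\begin{bmatrix}0&I_r\\0&0\end{bmatrix}.$$

Suppose that the rows of $L$ are some or all of the left eigenvectors, so that $LM=\Lambda L$ with $\Lambda$ diagonal. Write $\widehat Y=LYL^T$. Then $\Lambda\widehat Z+\widehat Z^T=\widehat C+\widehat R$. If no product $\lambda_i\lambda_j$ equals one, this gives

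$$\widehat Z=\mathcal T(\widehat C+\widehat R),\qquad \mathcal T(Y)_{ij}=\frac{Y_{ji}-\lambda_jY_{ij}}{1-\lambda_i\lambda_j}. \tag{2.2}$$

**Definition 2.1.** *Let $\mu$ be a probability measure on $\mathbb C\setminus\{0\}$ and put $\check\mu(S)=\mu(1/S)$. Let $w,\check w$ be the densities of $\mu,\check\mu$ with respect to $\mu+\check\mu$. Let $\gamma$ and $\mu\wedge\check\mu$ be the measures with densities $\sqrt{w\check w}$ and $\min(w,\check w)$. We define*

$$h(\mu)=\int\min(1,|z|)\,d\gamma(z),\qquad \tau(\mu)=(\mu\wedge\check\mu)(\mathbb C\setminus\{0\}).$$

The total mass of $\gamma$ is the Hellinger affinity [13]. Both $\gamma$ and $\mu\wedge\check\mu$ are invariant under $z\mapsto1/z$, and $\gamma(S)\le\sqrt{\mu(S)\check\mu(S)}$. The numbers $h$ and $\tau$ lie in $[0,1]$, and each vanishes exactly when $\mu$ and $\check\mu$ are mutually singular. If $\mu=\check\mu$, then $\tau=1$ and $h\ge1/2$.

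**Definition 2.2.** *The spectrum is* sampled from $\mu$ *if $\mu$ is a fixed probability measure with compact support in $\mathbb C\setminus\{0\}$ and one of the following holds.*

- *($d=1$) The measure has a bounded density on $\mathbb R$, and the eigenvalues are $n$ independent draws.*
- *($d=2$) The measure has a bounded, conjugation-invariant density on $\mathbb C$, $n$ is even, and the eigenvalues are $n/2$ independent draws together with their conjugates.*

The eigenvectors and $B$ may depend on the draws. The probability that $|1-\lambda_i\lambda_j|<t$ is $O(t^d)$ for eigenvalues from different draws, and $O(t)$ otherwise. Hence whp

$$|1-\lambda_i\lambda_j|\ge n^{-3}\quad\text{for all } i,j, \tag{2.3}$$

and (1.1) is then uniquely solvable.

**Definition 2.3.** *A real matrix $X$ is a* rational Krylov approximation of order $m$ *if the columns of $Z$ and $Z^T$ lie in $q(M)^{-1}\mathcal K_m(M,G)$, for some real polynomial $q$ of degree less than $m$ with $q(M)$ nonsingular.*

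The $m$th iterates of BK, BK-TR and EK have orders $m$, $m+1$ and $2m$. Taking a common real denominator shows that $m$ steps with arbitrary complex shifts give order $O(m)$. This covers tangential methods such as [18], minimal residual variants, and rational Krylov or ADI methods for the Sylvester reformulation [10, (2.3)].

We use the sign pattern theorem of Warren [17], in the form of [15]. It states that $p\ge N$ real polynomials of degree at most $D$ in $N$ variables take at most $(cDp/N)^N$ sign vectors in $\{-,0,+\}^p$, where $c$ is an absolute constant.

Let $\operatorname{disc}_m(\mu_n,\mu)$ be the supremum of $|\mu_n(S)-\mu(S)|$ over the sets

$$S=\{z:\|P(z)\|<|q(z)|\},\qquad P\in\mathbb R[z]^{2r},\quad q\in\mathbb R[z],\quad \deg P,\deg q\le m.$$

**Lemma 2.4.** (a) *If the spectrum is sampled from $\mu$ and $m=o(n/\log n)$, then $\operatorname{disc}_m(\mu_n,\mu)\to0$ in probability.*

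(b) *If $\mu_n$ and $\mu$ are supported on $\mathbb R$, then $\operatorname{disc}_m(\mu_n,\mu)$ is at most $2(m+1)$ times the uniform distance between their distribution functions.*

*Proof.* (a) Membership of a given point in $S$ is decided by the sign of a quadratic polynomial in the $O(m)$ coefficients of $P$ and $q$. By the sign pattern theorem, these sets have VC dimension $O(m)$. They are invariant under conjugation, so in both models $\mu_n(S)$ is the fraction of draws in $S$. The Vapnik–Chervonenkis inequality [16] gives $\operatorname{disc}_m=O(\sqrt{m\log n/n})$ in probability.

(b) The set $S\cap\mathbb R$ is a union of at most $m+1$ intervals. □

## 3 A lower bound for rational Krylov approximations

In this section $\mu$ is any probability measure on $\mathbb C\setminus\{0\}$, and it may depend on $n$. We condition on $A,B$ and assume that $m=m_n\ge1$ satisfies

$$m\log n\,\log(2\kappa)=o(n),\qquad \operatorname{disc}_m(\mu_n,\mu)\to0. \tag{3.1}$$

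For a sampled spectrum, the first condition implies the second.

### 3.1 Norms of vectors in rational Krylov spaces

For $q$ as in Definition 2.3, let $\mathcal F_q$ be the real vector space of functions $F=P/q$ with $P\in\mathbb R[z]^{2r}$ and $\deg P\le m$. Write $F^{(a)}$ for the components of $F$ and put

$$[F]=\sum_{a=1}^{2r}F^{(a)}(M)g_a\in\mathbb R^n.$$

At a zero of $q$ we set $\|F(z)\|=\infty$. The following estimate is uniform in $F$, so it allows $F$ to be chosen after $G$ is known.

**Proposition 3.1.** *Assume (3.1) and fix $K,\eta>0$. Then whp, for every $q$ and every finite family $F_1,\dots,F_p\in\mathcal F_q$,*

$$\int\min\Big(\sum_l\|F_l(z)\|^2,K\Big)\,d\mu(z)\le\frac1n\sum_l\|[F_l]\|^2+\eta. \tag{3.2}$$

*Proof.* We begin with one function $F=P/q$. Fix $0<\theta<1/2$ and write $[F]=\mathbf Fg$, where $g=\operatorname{vec}G$ and $\mathbf F=[F^{(1)}(M),\dots,F^{(2r)}(M)]$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $\mathbf F$.

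*Step 1: a uniform Gaussian estimate.* With $\mathbf P=q(M)\mathbf F$, define

$$Q_F=\mathbf F^T(I+\mathbf F\mathbf F^T)^{-1}\mathbf F=\mathbf P^T\big(q(M)q(M)^T+\mathbf P\mathbf P^T\big)^{-1}\mathbf P.$$

Then $0\preceq Q_F\preceq I$ and $Q_F\preceq\mathbf F^T\mathbf F$. The entries of $Q_F$ are ratios of polynomials of degree at most $2n$ in the $O(m)$ coefficients of $P,q$, with a positive common denominator.

Compare every entry with every multiple of $(2rn)^{-2}$ in $[-1,1]$. By the sign pattern theorem, this divides the matrices $Q_F$ into $\exp(O(m\log n))$ classes. Within a class, spectral norm distances are at most $(2rn)^{-1}$ and traces differ by at most one.

For fixed $0\preceq Q\preceq I$,

$$\mathbb E\,e^{-\theta g^TQg}=\det(I+2\theta Q)^{-1/2}\le e^{-\theta(1-\theta)\operatorname{tr}Q}.$$

Hence $g^TQg\ge(1-\theta)\operatorname{tr}Q-t$ except with probability $e^{-\theta t}$. Take a union bound over one representative of each class, and use $\|g\|^2\le4rn$ whp. We obtain a number $\ell=O(m\log n)$ such that whp

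$$\|[F]\|^2\ge g^TQ_Fg\ge(1-\theta)\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}-\ell\quad\text{for all }q,F. \tag{3.3}$$

The rest of the proof takes place on this event.

*Step 2: rescaling.* Put $j=\lceil\ell(1+\theta)/(\theta(1-\theta))\rceil$. If $\sigma_j>0$, apply (3.3) to $tF$, where $t^2\sigma_j^2=\theta$. The first $j$ terms contribute at least $\ell$, and all later denominators are at most $1+\theta$. Therefore

$$\|[F]\|^2\ge(1-2\theta)\sum_{i>j}\sigma_i^2. \tag{3.4}$$

This also holds if $\sigma_j=0$.

*Step 3: passage to eigenvalues.* Let $y_1\ge\dots\ge y_n$ be the numbers $\|F(\lambda_i)\|$ in decreasing order. Diagonalizing $M$ gives $\sigma_i\le\kappa y_i$.

Let $T$ be a complex Schur form of $M$, with diagonal entries $\lambda_i$. Put $D_a=\operatorname{diag}\big(\overline{F^{(a)}(\lambda_i)}/\|F(\lambda_i)\|\big)$, with $0/0=0$. Since $\sum_aD_a^*D_a\preceq I$, the singular values of $\sum_aF^{(a)}(T)D_a$ are bounded by the $\sigma_i$. This matrix is triangular with eigenvalues $y_i$. Weyl's inequality [12, Section 3.3] gives $\prod_{i\le s}\sigma_i\ge\prod_{i\le s}y_i$ for every $s$.

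Set $b=\lceil\theta n\rceil$ and suppose that $y_{j+b}>0$. The two comparisons imply

$$\prod_{i=1}^s\sigma_{j+i}\ge\kappa^{-j}\prod_{i=1}^sy_{j+i}.$$

Define $x_i=\kappa^{-j/b}\min(y_{j+i},y_{j+b})$. The last display gives $\prod_{i\le s}\sigma_{j+i}\ge\prod_{i\le s}x_i$ for $s\ge b$. The same inequality follows for $s<b$, because $x_1=\dots=x_b$ and the $\sigma_i$ decrease. This weak log-majorization implies the corresponding inequality for sums of squares [12, Section 3.3]. Thus

$$\sum_{i>j}\sigma_i^2\ge\kappa^{-2j/b}\sum_{i>j+b}y_i^2,$$

which is trivially true if $y_{j+b}=0$. Together with (3.4), this yields

$$\frac1n\|[F]\|^2\ge(1-2\theta)\kappa^{-2j/b}\left(\int\min(\|F\|^2,K)\,d\mu_n-\frac{K(j+b)}n\right).$$

By (3.1), $j/n\to0$ and $\kappa^{j/b}\to1$. Integrating over level sets shows that replacing $\mu_n$ by $\mu$ changes the integral by at most $K\operatorname{disc}_m$. A sufficiently small $\theta$ now gives (3.2) for $p=1$.

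*Step 4: several functions.* Apply the case $p=1$, with a larger threshold $K'$ and error $\eta/2$, to $F=\sum_l\xi_lF_l$. Here the $\xi_l$ are auxiliary independent standard normal variables.

If $q(z)\ne0$, then $\|F(z)\|^2$ has mean $a^2=\sum_l\|F_l(z)\|^2$ and second moment at most $3a^4$. Use $\min(x,K')\ge x-x^2/K'$ with $x=\min(1,K/a^2)\|F(z)\|^2$. This gives

$$\mathbb E_\xi\min(\|F(z)\|^2,K')\ge\min(a^2,K)-3K^2/K'.$$

The inequality also holds at zeros of $q$. Averaging over $\xi$ and taking $K'\ge\max(K,6K^2/\eta)$ proves (3.2). □

### 3.2 The residual bound

**Theorem 3.2.** *Assume (3.1) and fix $\eta>0$. Then whp every rational Krylov approximation $X$ of order $m$ satisfies*

$$\|R(X)\|_*\ge(h(\mu)-\eta)\,\|C\|_*.$$

*Proof.* Work on the event of Proposition 3.1, with a large threshold $K$ and a small error $\eta'\le1$. Put $x=\|R\|_*/n$. By (2.1), we may assume that $x\le r$.

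Write $Z=\sum_l[u_l][v_l]^T$, where $u_l,v_l\in\mathcal F_q$ have numerators of degree less than $m$. Define

$$f(z,w)=\sum_lu_l(z)v_l(w)^T,\qquad \rho(z,w)=zf(z,w)+f(w,z)^T-E.$$

Then $\rho\in\mathcal F_q\otimes\mathcal F_q$, and the map $u\otimes v\mapsto[u][v]^T$ sends $\rho$ to $R$. The unknown $f$ cancels on the curve $zw=1$:

$$\rho(z,1/z)-z\rho(1/z,z)^T=zE^T-E\qquad\text{if }q(z)q(1/z)\ne0. \tag{3.5}$$

We can write $\rho=\sum_l\phi_l\otimes\psi_l$ with

$$\sum_l\|[\phi_l]\|^2\le n(x+\eta'),\qquad \sum_l\|[\psi_l]\|^2\le n(x+\eta').$$

To see this, lift a singular value decomposition of $R$ to $\mathcal F_q\otimes\mathcal F_q$, splitting each singular value equally between the two factors. The lift differs from $\rho$ by a sum of tensors with one factor in the kernel of $[\,\cdot\,]$. Each of these can be rescaled so that its other factor is arbitrarily small.

Let $a(z)^2=\sum_l\|\phi_l(z)\|^2$ and $b(z)^2=\sum_l\|\psi_l(z)\|^2$. By (3.2), both $\min(a^2,K)$ and $\min(b^2,K)$ have $\mu$-integral at most $x+2\eta'$. The set $N=\{\max(a^2,b^2)\ge K\}$ contains the zeros of $q$ and has $\mu(N)\le2(r+2)/K$. Let $\Omega$ be the complement of $N\cup1/N$. It is invariant under inversion and omits $\gamma$-mass at most $2\sqrt{\mu(N)}$.

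Let $\alpha(z)$ and $\beta(z)$ be the traces of the upper right and lower left $r\times r$ blocks of $\rho(z,1/z)$. The upper right block of (3.5) gives $\alpha(z)-z\beta(1/z)=-r$. Hence

$$r\min(1,1/|z|)\le|\alpha(z)|+|\beta(1/z)|.$$

By Cauchy–Schwarz, $|\alpha(z)|+|\beta(z)|\le a(z)b(1/z)$. Integrating over $\Omega$ and using the invariance of $\gamma$, we obtain

$$
\begin{aligned}
rh(\mu)-2r\sqrt{\mu(N)}&\le\int_\Omega a(z)b(1/z)\,d\gamma\\
&\le\Big(\int_\Omega a^2\,d\mu\Big)^{1/2}\Big(\int_\Omega b(1/z)^2\,d\check\mu\Big)^{1/2}\le x+2\eta'.
\end{aligned}
$$

Taking $K$ large and $\eta'$ small, and using (2.1), completes the proof. □

**Corollary 3.3.** *Assume (3.1) and fix $\eta>0$. Then whp every approximation of order $m$ satisfies*

$$\frac{\|R\|_F}{\|C\|_F}\ge\frac{h(\mu)-\eta}{\sqrt{2m+2}}.$$

*Every well-defined iterate of BK, BK-TR or EK of order at most $m$ satisfies*

$$\frac{\|R\|_F}{\|C\|_F}\ge\frac{h(\mu)-\eta}{\sqrt2}. \tag{3.6}$$

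*The bound (3.6) also holds for the projection of [10] with arbitrary poles, that is, with $\mathbb W=B^T\mathbb V=q(M)^{-1}\mathcal K_m(M,G)$.*

*Proof.* We have $\|R\|_F\ge\|R\|_*/\sqrt{\operatorname{rank}R}$, and in general $\operatorname{rank}R\le2r(m+1)$.

For the projection method, let $\Pi$ be the orthogonal projector onto $\mathbb W$. Then $Z=\Pi Z\Pi$, $C=\Pi C\Pi$ and $\Pi R\Pi=0$. Thus $R=(I-\Pi)MZ$, whose rank is at most $\dim(\mathbb W+M\mathbb W)-\dim\mathbb W\le2r$. For BK-TR, apply this argument to the transposed equation. Now use Theorem 3.2 and (2.1). □

## 4 Sharpness for normal matrices

The constant $h(\mu)$ cannot be increased. The proof bounds the distance to the range of the T-Sylvester operator through the kernel of its adjoint, in the spirit of Anderson's work on normal derivations [1].

**Theorem 4.1.** *Let $M$ be normal, with eigenvalues in a fixed compact subset of $\mathbb C\setminus\{0\}$, and let $\mu_n\to\mu$ weakly. For every $\eta>0$ there is a constant $k_0$ such that whp some rational Krylov approximation of order at most $3\log^2n$ and rank at most $k_0$ satisfies*

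$$\|R(X)\|_*\le(h(\mu)+\eta)\|C\|_*.$$

*Proof. Step 1: the limiting problem.* Let $\mathcal H=L^2(\mu;\mathbb C^{2r})$ and equip $\mathcal H\otimes\mathcal H$ with the nuclear norm. Define $\mathcal L(u\otimes v)=zu\otimes v+v\otimes u$, and identify $E$ with $\sum_{a\le r}e_a\otimes e_{r+a}$.

By the Hahn–Banach theorem, the distance from $E$ to the range of $\mathcal L$ is the supremum of $|\beta(E)|$ over bilinear forms of norm at most one satisfying

$$\beta(zu,v)=-\beta(v,u).$$

Applying this identity twice gives $\beta(zu,zv)=\beta(u,v)$. Write $\beta(u,v)=\int(Tu)^Tv\,d\mu$. Then $T$ intertwines multiplication by $z$ with multiplication by $1/z$. By the Fuglede–Putnam theorem [8], it also intertwines their spectral projections: $T1_S=1_{1/S}T$.

Consequently the complex measure $\nu_a(S)=\beta(1_Se_a,e_{r+a})$ satisfies

$$\nu_a(S)=\beta(1_Se_a,1_{1/S}e_{r+a})=-\beta(z1_{1/S}e_{r+a},1_Se_a).$$

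It follows that

$$|\nu_a(S)|\le\min\big(1,\sup_{z\in S}|z|^{-1}\big)\sqrt{\mu(S)\check\mu(S)}.$$

Differentiating with respect to $\mu+\check\mu$ gives $d|\nu_a|\le\min(1,1/|z|)\,d\gamma$. Hence $|\beta(E)|\le rh(\mu)$. By density, there is a finite sum $f=\sum_lu_l\otimes v_l$ of smooth, compactly supported functions on $\mathbb C$ with $\|\mathcal Lf-E\|_*\le r(h(\mu)+\eta/2)$.

*Step 2: finite matrices.* Since $M$ is normal, $[u]$ is defined for continuous $u$ by functional calculus. The quantity $[u]^*[v]/n$ has mean $\int u^*v\,d\mu_n$ and variance $O(1/n)$. The nuclear norm of a fixed number of rank-one terms is a continuous function of the Gram matrices of their factors. Therefore $Z=\sum_l[u_l][v_l]^T$ satisfies $\|R\|_*/n\to\|\mathcal Lf-E\|_*$ in probability.

*Step 3: rational factors.* Each of the finitely many functions $u=u_l,v_l$ satisfies the Cauchy–Pompeiu formula

$$u(z)=\frac1\pi\int\frac{\bar\partial u(\zeta)}{z-\zeta}\,dA(\zeta).$$

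Form a Monte Carlo approximation $\tilde u$ from $N=\lceil\log^2n\rceil$ uniform points $\zeta_s$ in a disk containing all the supports. If terms with $|z-\zeta_s|<n^{-2}$ are omitted, the bias is $O(n^{-2})$ and the variance is $O(\log n/N)$, uniformly in $z$. Whp no term is omitted at any eigenvalue.

Thus some choice of points, independent of $G$, gives $\int\|u-\tilde u\|^2d\mu_n=O(1/\log n)$ for all these functions. Then $\|[u]-[\tilde u]\|=o(\sqrt n)$ in probability, and replacing the factors changes $\|R\|_*$ by $o(n)$.

Finally, take the real part of $Z$. This does not increase $\|R\|_*$ and at most doubles the rank. The resulting $X=B^{-T}Z$ has order $2N+1$, with $q=\prod_s(z-\zeta_s)(z-\bar\zeta_s)$. □

For normal matrices with sampled spectra, leaving Krylov spaces brings no improvement.

**Theorem 4.2.** *Let $M$ be normal with spectrum sampled from $\mu$. If $k\to\infty$ and $k=o(n/\log n)$, then*

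$$\inf_{\operatorname{rank}X\le k}\frac{\|R(X)\|_*}{\|C\|_*}\longrightarrow h(\mu)\quad\text{in probability}.$$

The upper bound follows from Theorem 4.1. The lower bound is proved in the appendix.

## 5 The rank needed for a small residual

For $0<\varepsilon<1$, let $k_\varepsilon$ be the least rank of a real matrix $X$ with $\|R(X)\|_F\le\varepsilon\|C\|_F$. Any projection method that reaches this tolerance needs spaces of dimension at least $k_\varepsilon$.

**Theorem 5.1.** *Let the spectrum be sampled from $\mu$ and fix $\eta>0$.*

(a) *Whatever the eigenvectors of $M$, whp*

$$\frac{k_\varepsilon}n\ge\tau(\mu)-\eta-\frac{c\log n}{\log(1/\varepsilon)}\quad\text{for all }0<\varepsilon<1,$$

*where $c$ depends only on $r$ and $\mu$.*

(b) *If $\varepsilon=\varepsilon_n$ satisfies $\log(\kappa/\varepsilon)=o(n)$, then whp $k_\varepsilon\le(\tau(\mu)+\eta)n$.*

*In particular, $k_\varepsilon/n\to\tau(\mu)$ in probability if the hypothesis of* (b) *holds and $\log(1/\varepsilon)/\log n\to\infty$.*

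*Proof.* Write $\tau=\tau(\mu)$. We use (2.3), which holds whp.

(a) We may assume that $\tau>0$. Retain each draw independently, with probability given by the density of $\mu\wedge\check\mu$ with respect to $\mu$. If $d=2$, retain its conjugate as well. This leaves eigenvalues $\lambda_1,\dots,\lambda_p$, with $p\ge(\tau-\eta)n$ whp. Given their number, the retained draws are independent with the inversion-invariant law $(\mu\wedge\check\mu)/\tau$.

We first show that whp

$$\Big|\sum_{i<j\le p}\log\Big|\frac{\lambda_i-\lambda_j}{1-\lambda_i\lambda_j}\Big|\Big|\le n\log n. \tag{5.1}$$

Group the terms by pairs of distinct draws. Each group is square integrable and changes sign when either draw is inverted. Different groups are therefore orthogonal, and their sum has $L^2$ norm $O(n)$. The $O(n)$ terms that pair a draw with its own conjugate are integrable. Markov's inequality gives (5.1).

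Let $L$ consist of unit left eigenvectors $l_i^T$ for the retained eigenvalues. Put

$$\mathcal D(G)=\det\mathcal T(LGEG^TL^T).$$

This is a homogeneous polynomial of degree $2p$ in $2rn$ real variables.

There is a real unit vector $u$ with $|l_i^Tu|\ge n^{-2}$ for all $i$, since a uniformly random unit vector fails with probability $O(n^{-1/2})$. Let $G_0$ correspond to $C_1=C_2=[u,0,\dots,0]/\sqrt2$, so that $\|G_0\|_F=1$. Cauchy's determinant formula gives

$$\mathcal D(G_0)=\prod_{i\le p}\frac{(l_i^Tu)^2}{2(1+\lambda_i)}\prod_{i<j\le p}\Big(\frac{\lambda_i-\lambda_j}{1-\lambda_i\lambda_j}\Big)^2.$$

By (5.1), $|\mathcal D(G_0)|\ge n^{-O(n)}$.

We now use the Remez inequality of Brudnyi and Ganzburg [6]. On a convex body in $\mathbb R^N$, the maximum modulus of a real polynomial of degree $D$ is at most $(4N/t)^D$ times its supremum modulus on any measurable subset of volume fraction $t$. Taking the real part of a unimodular multiple extends this to complex coefficients.

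Apply the inequality to the unit ball with $t=1/n$. A uniform point of the ball has the law of $sG/\|G\|_F$, for an independent radius $s\le1$. Since $\mathcal D$ is homogeneous and $\|G\|_F\ge1$ whp, it follows that whp

$$|\mathcal D(G)|\ge(8rn^2)^{-2p}|\mathcal D(G_0)|\ge n^{-O(n)}. \tag{5.2}$$

Because the rows of $L$ have unit norm, $|\widehat Y_{ij}|\le\|Y\|_F$ for every $Y$. Hence (2.3) gives $\|\mathcal T(\widehat Y)\|\le n^5\|Y\|_F$ for large $n$. Also $\|C\|_F\le n^2$ whp.

Suppose that $X$ has rank $k<p$ and meets the tolerance. By (2.2), $\mathcal T(\widehat C)$ lies within $n^7\varepsilon$ of a matrix of rank at most $k$. Its norm is at most $n^7$, so $|\mathcal D(G)|\le n^{7p}\varepsilon^{p-k}$. Comparison with (5.2) gives $(p-k)\log(1/\varepsilon)\le cn\log n$, which proves (a).

(b) Choose a version of $w=d\mu/d(\mu+\check\mu)$ with $w(1/z)=1-w(z)$ and $w(\bar z)=w(z)$. Let

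$$\Omega=\{w>1/2\}\cup\{w=1/2,\ |z|<1\}.$$

The sets $\Omega$ and $1/\Omega$ are disjoint and cover everything outside the unit circle, which is a null set. On $1/\Omega$ we have $\mu=\mu\wedge\check\mu$. Thus $\mu(\Omega)=1-\tau/2$.

Choose a compact, conjugation-invariant set $\Sigma\subset\Omega$ with $\mu(\Sigma)>1-\tau/2-\eta/3$. Whp at most $(\tau/2+\eta/3)n$ eigenvalues lie outside $\Sigma$. By Runge's theorem [8], there is a fixed real rational function $\chi$, without poles on $\Sigma\cup1/\Sigma$, such that $|\chi|\le1/2$ on $\Sigma$ and $|\chi|\ge1$ on $1/\Sigma$.

We apply the standard ADI construction [5, 14] to the part of the solution belonging to $\Sigma$. Take $L=V^{-1}$ and the exact solution $\widehat Z=\mathcal T(\widehat C)$. Whenever $\lambda_i,\lambda_j\in\Sigma$, multiply $\widehat Z_{ij}$ by

$$1-\big(\chi(\lambda_i)/\chi(1/\lambda_j)\big)^\ell.$$

This modification respects conjugation, so it defines a real matrix $X$.

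The numerator matrix in (2.2) has rank at most $2r$. If $\chi^\ell=a/b$, then $(b(z)a(w)-a(z)b(w))/(w-z)$ is a polynomial of degree $O(\ell)$ in each variable. The modified block therefore has rank $O(\ell)$. Counting the remaining rows and columns gives

$$\operatorname{rank}X\le(\tau+2\eta/3)n+O(\ell).$$

Each entry has changed by at most $2^{-\ell}$ times its modulus. By (2.3), $\|R\|_F=O(n^3\kappa^22^{-\ell})\|C\|_F$. A choice $\ell=O(\log(n\kappa/\varepsilon))=o(n)$ meets the tolerance. □

**Remark 5.2.** The limit $\tau(\mu)$ does not depend on $r$. It equals one if $\mu=\check\mu$. It equals zero whenever $\mu$ and $\check\mu$ are mutually singular, even if there are eigenvalues on both sides of the unit circle.

## 6 Examples

The numbers below are asymptotic consequences of the theorems, and the residual and rank statements hold whp. They are not results of numerical experiments.

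**Example 6.1.** Tests 7.4–7.9 of [10] take $A=PA_1Q$ and $B=Q^TP^T$, where $A_1$ is block diagonal with prescribed eigenvalues. The tridiagonal matrices $P,Q$ lie within distance $5/6$ of $I$. Since $M=PA_1P^{-1}$, we can take $\kappa\le11$ if $A_1$ is normal.

Sample the eigenvalues uniformly from the annulus $1/2\le|z|\le2$. Direct integration gives

$$h=\tfrac8{15}\big(\tfrac12+\log2\big)\approx0.636,\qquad \tau=\tfrac25.$$

For $o(n/\log n)$ steps, BK, BK-TR and EK have $\|R\|_F>0.44\|C\|_F$, and changing the poles does not help. At the tolerances in the last assertion of Theorem 5.1, rank $(0.4+o(1))n$ is necessary and sufficient.

**Example 6.2.** Stagnation also occurs for deterministic, symmetric positive definite coefficients. Let $n$ be even, and let $D$ be the $n\times n$ bidiagonal matrix with diagonal entries $1$ and subdiagonal entries $-1$. Put

$$B=D^TD,\qquad A=D^T\operatorname{diag}(a_i)D,\qquad a_i=\frac{n+2i-1}{2n}.$$

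Up to a common factor, these discretize $-u''$ and $-((\frac12+x)u')'$ on $[0,1]$ with mixed boundary conditions. The eigenvalues of $M$ are the $a_i$. Their numerators are odd, so $a_ia_j\ne1$ and (1.1) is uniquely solvable.

We can take $\kappa\le2n$. Lemma 2.4(b) gives (3.1) for $m=o(n/\log^2n)$, with $\mu$ uniform on $[1/2,3/2]$. Here $h=\frac13+\log\frac32\approx0.739$. All three methods therefore have $\|R\|_F>0.52\|C\|_F$ throughout this range.

**Example 6.3.** Test 7.10 of [10] uses the coefficients $\operatorname{diag}(A,B)$ and $\operatorname{diag}(B,A)$, and reports that only EK converges. For Gaussian $C_1,C_2$, this equation almost surely has no solution. Its off-diagonal blocks read

$$AX_{12}+X_{21}^TA=C_{12},\qquad BX_{21}+X_{12}^TB=C_{21}.$$

They imply

$$\operatorname{tr}(A^{-1}C_{12})=\operatorname{tr}X_{12}+\operatorname{tr}X_{21}=\operatorname{tr}(B^{-1}C_{21}).$$

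This is a nontrivial bilinear condition on $C_1,C_2$, and it holds with probability zero.

The spectrum is the union of those of $AB^{-T}$ and $BA^{-T}$, which are reciprocal. We can thus take $\mu=\mu_n=\check\mu_n$ in (3.1), with zero discrepancy and $h\ge1/2$. For $A,B$ constructed as in Example 6.1 with normal $A_1$, we again have $\kappa\le11$. Corollary 3.3 gives $\|R\|_F>0.35\|C\|_F$ for $o(n/\log n)$ steps of EK.

The stopping criterion [10, (4.12)] divides $\|R\|_F$ by $(\|A\|_F+\|B\|_F)\|X\|_F+\|C\|_F$, in the notation of (1.1). Whenever (3.6) holds, meeting that criterion with tolerance $\mathtt{tol}$ requires

$$\|X\|_F\ge\left(\frac{h-\eta}{\sqrt2\,\mathtt{tol}}-1\right)\frac{\|C\|_F}{\|A\|_F+\|B\|_F}.$$

In this regime, a small tolerance can be met only through growth of the iterate.

## 7 Conclusions and future work

For Gaussian right-hand side factors and sampled spectra, the overlap between the eigenvalue distribution and its reciprocal image limits what low-rank methods can achieve. Under (3.1), $h(\mu)$ bounds the residual of every rational Krylov approximation, and it is the exact level for normal matrices. In the range of Theorem 5.1, $\tau(\mu)$ is the exact fraction of full rank needed for an accurate solution. For overlapping spectra, it is advisable to monitor $\|R\|_F/\|C\|_F$ alongside the usual stopping criterion.

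We have not determined the best residual at a rank proportional to $n$ but below $\tau(\mu)n$. Nor do we claim that the Petrov–Galerkin condition attains the level $h(\mu)$. It also remains open how far the dependence on $\kappa$ in (3.1) can be weakened.

## Appendix: The lower bound in Theorem 4.2

Take $L$ unitary, so that $Y\mapsto\widehat Y$ preserves singular values. Put $\widehat G=LG$, $\delta=n^{-1/d}$ and $\langle Y,N\rangle=\operatorname{tr}(Y^TN)$. For an index set $S$, let $Y_S$ be $Y$ with the rows and columns outside $S$ set to zero. Fix a small $\theta>0$.

*Step 1: a bound on low-rank approximations.* Let $S_0$ consist of the indices $i$ with $|1-\lambda_i\lambda_j|\ge\theta\delta$ for all $j$. The estimates preceding (2.3) give

$$\mathbb E|S_0^c|=O(\theta n),\qquad \mathbb E\sum_{i,j\in S_0}|1-\lambda_i\lambda_j|^{-2}=O_\theta(\delta^{-2}n\log n).$$

Except with probability $O(\sqrt\theta)$, we therefore have $|S_0^c|\le\sqrt\theta\,n$, and the sum itself is $O_\theta(\delta^{-2}n\log n)$.

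Let $\operatorname{rank}X\le k$. We may assume that $\|R\|_*\le\|C\|_*$. By (2.1), $\widehat C+\widehat R=\Phi\Psi^T$ with $\|\Phi\|_F^2,\|\Psi\|_F^2\le3rn$. Remove from $S_0$ the at most $6r\theta n$ indices at which a row of $\Phi$ or $\Psi$ has squared norm above $1/\theta$, and call the remainder $S$.

The entries of $(\widehat C+\widehat R)_S$ have modulus at most $1/\theta$. Thus (2.2) yields, uniformly in $X$,

$$\|\widehat Z_S\|_*\le\sqrt k\,\|\widehat Z_S\|_F=O_\theta\big(\delta^{-1}\sqrt{kn\log n}\big). \tag{A.1}$$

Whp the fourth powers of the row norms of $\widehat G$ sum to $O(n)$. By Cauchy–Schwarz, the rows outside $S$ have total squared norm $O(\theta^{1/4}n)$. Hence

$$\|\widehat C-\widehat C_S\|_*=O(\theta^{1/8}n). \tag{A.2}$$

*Step 2: an approximate null vector of the adjoint.* Choose $\omega\to\infty$ with $\omega\sqrt{k\log n/n}\to0$. Choose $s>0$ such that $\mu$ is supported in $s\le|z|\le1/s$. Partition $\{s\le|z|<1\}$, in $\mathbb R$ or $\mathbb C$ according to $d$, by a grid of mesh $\omega\delta$. If $d=2$, let the real axis be a grid line. There are $N=O(n/\omega^d)=o(n)$ cells $\Delta$. Pick $z_\Delta\in\Delta$ and write $\Delta'=1/\Delta$.

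Let $U_\Delta H_\Delta$ be the polar decomposition of the rows of $\widehat G$ whose eigenvalues lie in $\Delta$. Here $U_\Delta$ is a partial isometry and $H_\Delta$ is $2r\times2r$. These rows are independent standard real or complex Gaussian vectors, and their number is binomial with mean $n\mu(\Delta)$. Thus $\mathbb E\|H_\Delta^2-n\mu(\Delta)I\|_F^2=O(n\mu(\Delta))$, and consequently

$$\mathbb E\big\|H_\Delta-\sqrt{n\mu(\Delta)}\,I\big\|_F^2=O(1). \tag{A.3}$$

The same holds for $\Delta'$.

The matrix $J_\Delta=E-(\bar z_\Delta/|z_\Delta|)E^T$ is unitary. Define $Y$ by the blocks

$$Y_{\Delta,\Delta'}=\overline{U_\Delta}J_\Delta U_{\Delta'}^*,\qquad Y_{\Delta',\Delta}=-z_\Delta Y_{\Delta,\Delta'}^T,$$

with all other blocks zero. Then $\|Y\|\le1$. The nonzero blocks of $\Lambda Y+Y^T$ are $(\Lambda_\Delta-z_\Delta I)Y_{\Delta,\Delta'}$ and $(I-z_\Delta\Lambda_{\Delta'})Y_{\Delta,\Delta'}^T$. Hence $\|\Lambda Y+Y^T\|=O(\omega\delta)$.

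Since $\langle J_\Delta,E-z_\Delta E^T\rangle=r(1+|z_\Delta|)$, (A.3) gives

$$
\begin{aligned}
\langle Y,\widehat C\rangle&=\sum_\Delta\big\langle J_\Delta,\,H_\Delta(E-z_\Delta E^T)H_{\Delta'}^T\big\rangle\\
&=rn\sum_\Delta(1+|z_\Delta|)\sqrt{\mu(\Delta)\check\mu(\Delta)}+e_n,
\end{aligned}
$$

where $\mathbb E|e_n|=O(N+\sqrt{Nn})=o(n)$. The last sum is at least $\int_{|z|<1}(1+|z|)\,d\gamma-o(1)=h(\mu)-o(1)$.

*Step 3: conclusion.* By (A.1) and the choice of $\omega$,

$$|\langle Y,\widehat C_S+\widehat R_S\rangle|=|\langle\Lambda Y+Y^T,\widehat Z_S\rangle|=o(n).$$

Combining this with (A.2) gives

$$\|R\|_*\ge|\langle Y,\widehat R_S\rangle|\ge rnh(\mu)-O(\theta^{1/8}n)-o(n).$$

This holds simultaneously for all the matrices $X$ considered, with probability at least $1-O(\sqrt\theta)-o(1)$. Since $\theta$ is arbitrary, the lower bound follows from (2.1). □

## References

[1] J. Anderson. On normal derivations. *Proc. Amer. Math. Soc.*, 38:135–140, 1973.

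[2] J. Baker, M. Embree, and J. Sabino. Fast singular value decay for Lyapunov solutions with nonnormal coefficients. *SIAM J. Matrix Anal. Appl.*, 36:656–668, 2015.

[3] B. Beckermann. An error analysis for rational Galerkin projection applied to the Sylvester equation. *SIAM J. Numer. Anal.*, 49:2430–2450, 2011.

[4] B. Beckermann and A. Gryson. Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method. *Constr. Approx.*, 32:393–428, 2010.

[5] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38:1227–1248, 2017.

[6] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7:345–356, 1973.

[7] R. Byers and D. Kressner. Structured condition numbers for invariant subspaces. *SIAM J. Matrix Anal. Appl.*, 28:326–347, 2006.

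[8] J. B. Conway. *A Course in Functional Analysis*. Springer, second edition, 1990.

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[10] F. M. Dopico, J. González, D. Kressner, and V. Simoncini. Projection methods for large-scale T-Sylvester equations. *Math. Comp.*, 85:2427–2455, 2016. Tests and equations are cited from the version dated May 29, 2015.

[11] M. Fasi and B. Hashemi. Conditioning of solutions to the Sylvester equation. arXiv:2609.04050, 2026.

[12] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[13] S. Kakutani. On equivalence of infinite product measures. *Ann. of Math.*, 49:214–224, 1948.

[14] T. Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. *Systems Control Lett.*, 40:139–144, 2000.

[15] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris Sér. I Math.*, 316:573–577, 1993.

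[16] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16:264–280, 1971.

[17] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.

[18] U. Zulfiqar. A low-rank interpolatory projection algorithm for solving large-scale T-Sylvester equations. arXiv:2606.05640, 2026.
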